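# Single-copy readout for planted SAT: Short quantum advice and an exponential single-shot separation under a memory bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A restart solver for SAT is judged by the probability that one polynomial-time run finds a solution. Grover's algorithm improves this probability by at most a polynomial factor. We show that non-orthogonal encodings can do much more on planted instances.

First, take random planted $k$-SAT with a fixed planting distribution whose lowest non-vanishing Fourier level is $r\ge3$. Let the clause density $\alpha$ lie between a large constant and $n^{r/2-1}$. For at least 90% of the formulas, a polynomial-time measurement-driven algorithm finds the planted assignment with probability $\exp(-O(n\alpha^{-2/(r-2)}\ln^3\alpha))$. Up to logarithms, the best general classical method known to us has $\alpha^{-1/(r-2)}$ in the exponent. The key is a readout that recovers the assignment from **one copy** of its rotated encoding, without a spectral gap.

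Second, slightly below $n^{r/2}$ clauses, polylogarithmically many qubits of advice make the problem efficiently solvable. In contrast, $\sqrt n$ classical bits about the assignment do not suffice for any low-degree test.

Third, we prove an unconditional separation for weakly planted MAX-$k$-SAT (odd $k\ge11$, bias $n^{-2k}$) presented as a read-once stream of a specified polynomial length. An $O(\log n)$-qubit solver succeeds with inverse-polynomial probability. Every classical solver with $n^{(k-9)/2}$ bits of memory succeeds with probability $\exp(-n^{\Omega(1)})$.

We do not improve worst-case bounds or total running times.

## I. Introduction

Schreiber, Kramer, Nietner and Eisert [1] analyze the measurement-driven SAT solver of Benjamin, Zhao and Fitzsimons [2]. That solver stores truth values in two non-orthogonal states separated by a rotation angle $\theta$, and restarts when a run fails. The central question of Ref. [1] is whether a quantum computer can use the locality of clauses to gain more than amplitude amplification provides. Its authors single out average-case inputs and MAX-SAT as open directions.

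The baseline has since moved, because $k$-SAT now has classical algorithms of subexponential total time (see Ref. [3]). These are not restart algorithms. For polynomial-time runs with small success probability, the model of Paturi and Pudlák [4], the best known worst-case algorithm is still PPSZ [5]. This *single-shot* model contains Schöning's algorithm, and it describes any quantum device whose coherence time is polynomial. It also isolates the question of Ref. [1], since amplitude amplification cannot change a single-shot exponent.

In this work, we obtain single-shot advantages on planted instances.

On the algorithmic side, we change how the rotated state is read. The readout of Ref. [1] consumes on the order of $\ln(n)/\theta^2$ copies or more. We show that on a planted formula a single copy is enough, down to $\theta^2\approx\alpha^{-2/(r-2)}$. The clauses define a Hamiltonian whose conserved energy protects the state while it is measured polynomially many times. At such angles the state is supported essentially on a small space, so it can be guessed. This gives Theorem 4 and Corollary 5.

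On the conceptual side, we prove that two classes of classical solvers cannot follow. Theorem 6 treats low-degree tests with advice about the assignment. Theorem 7 treats all read-once algorithms below a polynomial memory bound, on weakly planted MAX-SAT.

The scope should be clear from the outset. Our solver keeps the encoding of Refs. [1, 2] but replaces the projective clause checks. Outside the two classes above, the comparison is with known classical methods and is not a lower bound.

## II. Background

### A. Planted satisfiability

Assignments are vectors $x\in\{\pm1\}^n$. For a set or tuple $S$ we write $x_S=\prod_{i\in S}x_i$.

Let $Q$ be a known, non-uniform distribution on $\{\pm1\}^k$. A planted clause is drawn as follows [6]. Choose a uniformly random tuple $(i_1,\dots,i_k)$ of distinct variables and a pattern $y\sim Q$. Give the $t$-th literal the sign $\sigma_t=y_tx_{i_t}$, so that it is true under $x$ exactly when $y_t=1$.

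A formula consists of $m=\alpha n$ independent clauses. If $Q(-1,\dots,-1)=0$, then $x$ satisfies the formula.

Put $\hat Q(J)=\mathbb E\,y_J$. The *order* $r$ of $Q$ is the least size of a non-empty $J$ with $\hat Q(J)\ne0$. Fix such a $J$ and let $\rho=|\hat Q(J)|$. Each clause yields a *noisy parity*
$$a=(i_t)_{t\in J},\qquad b=\operatorname{sgn}(\hat Q(J))\,\sigma_J .$$
The sign $bx_a$ is independent of $a$ and has mean $\rho$.

Throughout, $r\ge3$ and $n$ is sufficiently large. Constants depend only on $k$ and $Q$. In Section IV B they depend only on $k$.

### B. Classical solvers

Spectral methods recover $x$ in polynomial time from about $n^{r/2}$ clauses [6]. With fewer clauses, the Kikuchi hierarchy [7, 8] takes total time $\exp(\tilde O(n\alpha^{-2/(r-2)}))$, by working with a matrix of that size.

For a single shot, the best general method we know guesses $h$ variables. Parities with $r-2$ guessed variables become two-variable constraints, and a spectral method succeeds once $\alpha(h/n)^{r-2}\gtrsim1$. Up to logarithms in the exponent, the success probability is
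$$\exp\!\big(-n\alpha^{-1/(r-2)}\big).\tag{1}$$

Special distributions admit algebraic attacks. For example, Gaussian elimination applies when $\rho=1$, which is forced for satisfiable planting with $k=r=3$. For $k\ge4$ there are satisfiable plantings of order three in which every parity is noisy.

### C. Related works

The Hamiltonian below is a Kikuchi matrix [7, 8]. Its odd-order version uses the pairing and deletion ideas of Ref. [11]. Quantum algorithms based on these matrices give polynomial speedups in total time [8–10], and recover the signal from a one-particle matrix, as we do. Estimating that matrix in the standard way consumes many copies of a state that is expensive to prepare. Our contribution is to use one copy, which is what a single-shot guarantee requires.

The probing routine is a form of protective measurement [12]. Related tools are single-copy tomography with a verifying projector [13] and state repair [14]. Replacing advice by the maximally mixed state is standard [15].

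In the streaming setting we use randomized product formulas [16], as does quantum oracle sketching [17]. Exponential separations in communication and space are known for other tasks [17–19]. Dudeja and Hsu [20] prove memory–sample lower bounds for tensor PCA by passing to a communication protocol. We use the same reduction, together with a stopping argument that gives exponentially small success probability.

### D. Tools

We use three published results.

* **Matrix Bernstein inequality** [21]. Let $X_t$ be independent, centered, Hermitian $N\times N$ matrices with $\|X_t\|\le R$ and $\|\sum_t\mathbb EX_t^2\|\le d$. Then
$$\Pr\Big[\big\|\textstyle\sum_tX_t\big\|\ge y\Big]\le2N\exp\Big(-\frac{y^2/2}{d+Ry/3}\Big).$$
* **Sparse Hamiltonian simulation** [22]. Suppose a Hamiltonian on $n$ qubits has polynomial norm and polynomially many non-zero entries per row, which can be listed efficiently. Then its evolution for polynomial time can be simulated to inverse-polynomial error in polynomial time.
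* **Hypercontractivity** [23]. For $f:\{\pm1\}^n\to\mathbb R$ and $0\le t\le1$, we have $\sum_St^{|S|}\hat f(S)^2\le\|f\|_{1+t}^2$. If $f$ has degree $k$ and $p\ge2$, then $\|f\|_p^2\le p^k\|f\|_2^2$.

## III. Measurement-driven solver for planted SAT

### A. Encoding assignments into rotated states

Regard $|+\rangle$ as an empty site and $-|-\rangle$ as an occupied site. Let $|S\rangle$ be the product state with occupied set $S$. The rotated encoding of Refs. [1, 2] is
$$|\Theta_x\rangle=\bigotimes_{i=1}^nR_Y(x_i\theta)|+\rangle=\sum_{S\subseteq[n]}\cos^{n-|S|}(\theta/2)\,\sin^{|S|}(\theta/2)\;x_S|S\rangle .$$
Measuring $|S|$ gives an outcome $L\sim\mathrm{Bin}(n,\sin^2(\theta/2))$ and leaves
$$|D_x^L\rangle=\binom nL^{-1/2}\sum_{|S|=L}x_S|S\rangle .$$
This state lies in $\mathcal H_L=\operatorname{span}\{|S\rangle:|S|=L\}$. By ranking subsets, it can be stored in, and efficiently unpacked from, $\lceil\log_2\binom nL\rceil$ qubits.

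Say that two $L$-sets have *distance* $q$ if $|S\setminus S'|=q$. Define $W_q$ on $\mathcal H_L$ by
$$\langle S'|W_q|S\rangle=x_Sx_{S'}\Big/\Big[\tbinom Lq\tbinom{n-L}q\Big]$$
for pairs at distance $q$, with all other entries zero. Conjugation by $\operatorname{diag}(x_S)$ turns $W_q$ into a symmetric stochastic matrix. Hence $W_q\preceq I$ and $W_q|D_x^L\rangle=|D_x^L\rangle$.

Let $c_j$ be the lowering operator of site $j$. The observables to be measured are
$$O_{ij}=\tfrac12(c_i^\dagger c_j+c_j^\dagger c_i),\qquad i,j\in[n].$$
They preserve $\mathcal H_L$ and have norm at most one.

### B. Overview of the algorithm

Set $\eta=1/(43200\,r)$.

> **Algorithm 1: Single-copy readout**
>
> **Input:** a formula and one state in $\mathcal H_L$.
>
> 1. From the first half of the clauses, construct the Hamiltonian $K$ of Lemma 1.
> 2. Run the routine of Lemma 3 with $K$, the observables $O_{ij}$ and $\delta=\eta/n$. Call the estimates $\hat\Gamma_{ij}$.
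> 3. Pick $i$ uniformly at random and set $z_j=\operatorname{sgn}\hat\Gamma_{ij}$ for all $j$.
> 4. Let every parity $(a,b)$ from the second half of the clauses cast the vote $b\,z_{a_1}\cdots z_{a_{r-1}}$ for variable $a_r$. Output the assignment of majority values.
> 5. Repeat step 4 with $-z$ to obtain a second output.

The analysis has three parts. The Hamiltonian $K$ is close to a multiple of $W_q$ (Section III C). Every state with $\langle W_q\rangle\approx1$ reveals $x$ through the $O_{ij}$ (Section III D). The $O_{ij}$ can be estimated from one state at negligible cost in energy (Section III E).

The state may drift far from $|D_x^L\rangle$ during the readout. Only its energy has to survive, which is why no gap is needed.

### C. A Hamiltonian built from the clauses

Let $q=r/2$ for even $r$, and $q=r-1$ for odd $r$.

**Lemma 1 (Protecting Hamiltonian).** *There are constants $C_1,c_1>0$ with the following property. Suppose that*
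$$C_1\le L\le c_1n\qquad\text{and}\qquad\alpha\ge C_1(n/L)^{r/2-1}\ln(n/L).$$
*From $m/2$ clauses one can construct a real symmetric matrix $K$ on $\mathcal H_L$ with $\|K\|\le m$ and at most $m$ efficiently listable entries per row. For some $\lambda\ge1$, with probability $1-O(1/n)$,*
$$\|K-\lambda W_q\|\le\eta\lambda .$$

*Proof.* Call a tuple of $2u$ distinct variables *balanced* for $S$ if exactly $u$ of its entries lie in $S$. Write $\oplus$ for symmetric difference. We construct $K=\sum_tK_t$, where the $K_t$ are independent and each is the signed adjacency matrix of a matching between $L$-sets at distance $q$. Let $d$ be the expected number of these matchings that cover a given set.

*Even $r$.* Each parity $(a,b)$ gives one matching. It joins $S$ to $S\oplus a$, with sign $b$, whenever $a$ is balanced for $S$. This gives $d=\Omega(m(L/n)^{r/2})$.

*Odd $r=2u+1$.* Use a $\mathrm{Poisson}(m/4)$ number of parities. This number exceeds $m/2$ with probability $O(1/n)$, in which case we abort. Group the parities by their last variable $i$, and delete that variable from each tuple. The groups are independent and have $\mathrm{Poisson}(\alpha/4)$ sizes.

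A shortened tuple is balanced for a fixed $L$-set with probability at most $p=(8L/n)^u$. Put
$$g=\big\lfloor\min\{\alpha/16,\;1/(8p)\}\big\rfloor\ge1 .$$
If group $i$ has fewer than $2g$ members, set $K_i=0$. This happens with probability at most $1/2$. Otherwise, split its first $2g$ members into two lists of length $g$.

Call $S$ *simple* if exactly one parity $(a,b)$ of the first list and exactly one parity $(a',b')$ of the second list are balanced for $S$. Suppose that $S$ is simple, that $a$ and $a'$ are disjoint, and that $S'=S\oplus a\oplus a'$ is simple. Then join $S$ to $S'$ with sign $bb'$. Since $a$ and $a'$ are also balanced for $S'$, this defines a matching.

Two specified tuples are disjoint and balanced for $S$ with probability $\Omega((L/n)^{2u})$. Given these two tuples, all the others are balanced for neither $S$ nor $S'$ with probability at least $1-4gp\ge1/2$. The $g^2$ choices of the pair give disjoint events. Therefore
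$$d=\Omega\big(ng^2(L/n)^{2u}\big)=\Omega\big(n\min\{\alpha^2(L/n)^{r-1},1\}\big).$$

*Concentration.* In both cases, taking $C_1$ large and $c_1$ small ensures $d\ge C_2L\ln(en/L)$, for any desired constant $C_2$.

Conjugate by $\operatorname{diag}(x_S)$. For even $r$, the sign of an edge becomes $bx_a$, which has mean $\rho'=\rho$. For odd $r$, it becomes $(bx_ax_i)(b'x_{a'}x_i)$, which has mean $\rho'=\rho^2$. These means hold conditionally on all the tuples.

The law of the conjugated sum is invariant under permutations of $[n]$. These permutations act transitively on pairs of sets at distance $q$. Consequently,
$$\mathbb EK=\rho'd\,W_q,\qquad\sum_t\mathbb EK_t^2=dI .$$
Put $\lambda=\rho'd$. Matrix Bernstein with $R=2$ bounds the failure probability by $2\binom nL\exp(-\eta^2\rho'^2d/4)$. This is $O(1/n)$ for large $C_2$. ∎

### D. High energy reveals the assignment

**Lemma 2 (One-particle matrix).** *Let $q\le L\le n-q-1$ and let $\omega$ be a state on $\mathcal H_L$. Put $\Gamma_{ij}=\operatorname{Tr}(\omega O_{ij})$ and $v=x/\sqrt n$. Then*
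$$\|\Gamma/L-vv^{\mathsf T}\|_F^2\le2L/n+8\operatorname{Tr}\big(\omega(I-W_q)\big).$$

*Proof.* We first show that $I-W_1\preceq4(I-W_q)$. By conjugation we may take $x=(1,\dots,1)$. Then
$$\langle f,(I-W_j)f\rangle=\tfrac12\tbinom nL\,\mathbb E|f(S)-f(S')|^2,$$
where $(S,S')$ is a uniform pair at distance $j$.

Take a uniform pair $(S,S')$ at distance one. Form $T$ from $S\cap S'$ by deleting $q-1$ random elements and adding $q$ random elements from outside $S\cup S'$. Both $(S,T)$ and $(T,S')$ are uniform pairs at distance $q$. The claim follows from
$$|f(S)-f(S')|^2\le2|f(S)-f(T)|^2+2|f(T)-f(S')|^2 .$$

The matrix $\Gamma$ is positive semidefinite with trace $L$, so
$$\|\Gamma/L-vv^{\mathsf T}\|_F^2\le2\,(1-v^{\mathsf T}\Gamma v/L).$$
On $\mathcal H_L$ we have $\sum_{i,j}x_ix_jO_{ij}=LI+L(n-L)W_1$. It follows that
$$1-\frac{v^{\mathsf T}\Gamma v}{L}=\frac{L-1}n+\frac{n-L}n\operatorname{Tr}\big(\omega(I-W_1)\big).$$
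Combining the three statements proves the lemma. ∎

### E. Measuring one copy many times

**Lemma 3 (Energy-preserving probing).** *Let $K$ be Hermitian, let $O_1,\dots,O_M$ be observables of norm at most one, and let $0<\delta<1$. Put $N=\lceil4M/\delta^4\rceil$. There is a routine that acts on one copy of a state $\varrho$, uses $N$ single-qubit measurements and total evolution time $N^2$, and outputs numbers $\hat\gamma_1,\dots,\hat\gamma_M$. For a random state $\omega$ determined by $\varrho$ and the measurement record,*
$$\mathbb E\operatorname{Tr}(\omega K)\ge\operatorname{Tr}(\varrho K)-\delta,\qquad\mathbb E\big(\hat\gamma_j-\operatorname{Tr}(\omega O_j)\big)^2\le\delta^2\quad\text{for all }j .$$

*Proof.* Put $\beta=\delta/2$ and $\epsilon=\beta/N$. Round $t=1,\dots,N$ has three steps.

1. Choose $j_t$ uniformly and prepare a pointer qubit in $|+\rangle$.
2. Evolve for time $N$ under $K\otimes I+\epsilon\,O_{j_t}\otimes Z$.
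3. Measure the Pauli operator $Y$ on the pointer, obtaining $\xi_t=\pm1$.

The outputs are
$$\hat\gamma_j=\frac1N\sum_{t=1}^N\frac{M\,\mathbf 1[j_t=j]\,\xi_t}{2\beta}.$$
Let $\varrho_t$ be the state before round $t$, conditioned on the earlier record. Define
$$\bar\varrho_t=\frac1N\int_0^Ne^{-isK}\varrho_te^{isK}\,ds,\qquad\omega=\frac1N\sum_t\bar\varrho_t .$$

*Energy.* Write $O=O_{j_t}$ and $U_\pm=e^{-iN(K\pm\epsilon O)}$. Averaged over $\xi_t$, a round applies $U_+$ or $U_-$ with equal probability. Each of them conserves $K\pm\epsilon O$, so the expected value of $K$ changes by at most $2\epsilon$. The total change is at most $2\epsilon N=\delta$. Since $\bar\varrho_t$ and $\varrho_t$ have the same energy, the first claim follows.

*Signal.* Let $\bar O=\frac1N\int_0^Ne^{isK}Oe^{-isK}ds$ and $V_\pm=e^{iNK}U_\pm$. Duhamel's formula gives
$$\|V_\pm-I\|\le\beta,\qquad\|V_\pm-I\pm i\beta\bar O\|\le\beta^2/2 .$$
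Hence $\|U_+^\dagger U_--I-2i\beta\bar O\|\le2\beta^2$.

Given the past and $j_t$, the mean of $\xi_t$ is $\operatorname{Im}\operatorname{Tr}(\varrho_tU_+^\dagger U_-)$. This is within $2\beta^2$ of $2\beta\operatorname{Tr}(\bar\varrho_tO)$.

The state $\bar\varrho_t$ does not depend on $j_t$. Given the past, the $t$-th summand of $\hat\gamma_j$ therefore has mean within $\beta$ of $\operatorname{Tr}(\bar\varrho_tO_j)$. Its second moment is $M/(4\beta^2)$. By orthogonality of martingale differences,
$$\mathbb E\big(\hat\gamma_j-\operatorname{Tr}(\omega O_j)\big)^2\le2\beta^2+\frac{M}{2\beta^2N}\le\delta^2 .\qquad∎$$

### F. Overall performance

**Theorem 4 (Single-copy readout).** *Fix $Q$ of order $r\ge3$. There are constants $C,c>0$ such that the following holds for every $x$, whenever*
$$C\le\ell\le cn\qquad\text{and}\qquad\alpha\ge C(n/\ell)^{r/2-1}\ln(n/\ell).$$

*(a) Suppose we are given the formula and one copy of $|D_x^\ell\rangle$, or one copy of $|\Theta_x\rangle$ with $\sin^2(\theta/2)=2\ell/n$. With probability at least $0.95$ over the formula and the run, a quantum algorithm outputs two assignments, one of which is within Hamming distance $\ell$ of $x$. If $\ell\le n/\ln^2n$, then with the same probability one of them equals $x$.*

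*(b) For at least 90% of the formulas, a quantum algorithm that is given only the formula outputs $x$ with probability at least $\frac14\big(\ell/(en)\big)^{2\ell}$.*

*Both algorithms run in time polynomial in $n$ and $m$, with an exponent independent of $\ell$.*

*Proof.* (a) Given $|\Theta_x\rangle$, first measure $L$. By Chebyshev's inequality, $\ell\le L\le3\ell$ except with probability $2/\ell\le0.01$. Given $|D_x^\ell\rangle$, set $L=\ell$. Choose $C$ and $c$ so that Lemmas 1 and 2 apply and $L\le\eta n$. Run Algorithm 1, simulating the evolutions to total error $0.005$.

Assume the event of Lemma 1. The input has energy at least $(1-\eta)\lambda$. Since $\delta\le\eta\lambda$, Lemma 3 gives $\mathbb E\operatorname{Tr}(\omega K)\ge(1-2\eta)\lambda$. Therefore
$$\mathbb E\operatorname{Tr}\big(\omega(I-W_q)\big)\le3\eta .$$
Lemma 2 now yields $\mathbb E\|\Gamma/L-vv^{\mathsf T}\|_F^2\le26\eta$. Lemma 3 also yields $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le n^2\delta^2\le\eta$. Together,
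$$\mathbb E\|\hat\Gamma/L-vv^{\mathsf T}\|_F^2\le54\eta .$$

Each entry of $\hat\Gamma$ with the wrong sign contributes at least $n^{-2}$ to this squared norm. The vector $z$ thus differs from $x_ix$ in at most $54\eta n$ places in expectation. By Markov's inequality, one of $\pm z$ is within distance $n/(8r)$ of $x$, except with probability $432r\eta=0.01$.

Fix that vector. The second half of the clauses is independent of it. A vote involves a wrong entry with probability at most $1/8$, so each vote for variable $j$ has correlation at least $3\rho/4$ with $x_j$.

By Hoeffding's inequality, a majority of $\nu$ votes is wrong or tied with probability at most $e^{-\nu\rho^2/4}$. Averaging over $\nu\sim\mathrm{Bin}(m/2,1/n)$ shows that the expected number of wrong variables is at most $ne^{-\alpha\rho^2/16}$.

We have $\alpha\ge C\sqrt{n/\ell}\,\ln(n/\ell)$. For large $C$, this expectation is therefore at most $\ell/100$, and at most $1/100$ if $\ell\le n/\ln^2n$. Markov's inequality costs another $0.01$. The failure probabilities sum to less than $0.05$.

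(b) By (a) and Markov's inequality, for at least 90% of the formulas the algorithm succeeds on $|D_x^\ell\rangle$ with probability at least $1/2$.

Run it instead on $|S\rangle$ for a uniformly random $\ell$-set $S$. This input is the maximally mixed state on $\mathcal H_\ell$, which dominates $\binom n\ell^{-1}|D_x^\ell\rangle\langle D_x^\ell|$. Then pick one of the two outputs at random and flip a uniformly random set of at most $\ell$ variables. The bound follows from $\sum_{j\le\ell}\binom nj\le(en/\ell)^\ell$. ∎

**Corollary 5 (Single-shot success probability).** *Fix $Q$ of order $r\ge3$. There is a constant $\alpha_0$ such that the following holds for $\alpha_0\le\alpha\le n^{r/2-1}$. For at least 90% of the planted formulas, one polynomial-time quantum run outputs $x$ with probability at least*
$$\exp\!\big(-O(n\,\alpha^{-2/(r-2)}\ln^3\alpha)\big).$$

*Proof.* Apply Theorem 4(b) with $\ell=\lceil C'n(\ln\alpha/\alpha)^{2/(r-2)}\rceil$ for a large constant $C'$. ∎

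Compare this with Eq. (1). As $\alpha$ grows, the ratio of the exponents is unbounded, so the improvement exceeds any fixed power. At $m=n^{r/2}/\ln^rn$, the quantum success probability is $\exp(-\operatorname{polylog}n)$, while Eq. (1) is below $\exp(-\sqrt n)$.

## IV. Analysis of some restricted classical solvers

### A. Low-degree tests with classical advice

Low-degree polynomials are a standard proxy for efficient algorithms on planted problems, including spectral methods [24]. We show that short classical advice does not help them.

Let $x$ be uniform and let $A:\{\pm1\}^n\to\{0,1\}^h$ be any function. Under $\mathbb P$, we observe $A(x)$ and a formula planted at $x$. Under $\mathbb P_0$, we observe $A(x)$ and an independent formula with uniform signs.

A test has *degree* $D$ if it is a sum of functions, each of which depends on the advice and on at most $D$ clauses.

**Theorem 6 (Classical advice and low-degree tests).** *Fix $Q$ of order $r\ge3$. There is a constant $c>0$ such that, if $h\le c\,n\,m^{-1/r}$ and $D\le c\,n\,\alpha^{-2/(r-2)}$, every test $F$ of degree $D$ satisfies*
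$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|\le\tfrac1{10}\sqrt{\operatorname{Var}_{\mathbb P_0}F}.$$

*Proof.* A planted clause has density $1+g_x$ with respect to a uniform clause, where
$$g_x=\sum_{J\ne\emptyset}\hat Q(J)\prod_{t\in J}\sigma_tx_{i_t}.$$
Let $x,x'$ be independent samples from the posterior given the advice. Put $R=\langle x,x'\rangle/n$ and $\phi=\mathbb E_{\mathbb P_0}[g_xg_{x'}]$, where the expectation is over one clause.

Expand the likelihood ratio over subsets of clauses. The terms are orthogonal, and those involving more than $D$ clauses are orthogonal to $F$. By Cauchy–Schwarz it suffices to prove
$$\sum_{t=1}^D\binom mt\,\mathbb E|\phi|^t\le\frac1{100}.\tag{2}$$

The quantity $\phi$ is a fixed linear combination of normalized elementary symmetric polynomials in the signs $x_ix_i'$, of degrees between $r$ and $k$. The $j$-th power sum of these signs has modulus at most $(n|R|+\sqrt n)^j$. Newton's identities therefore give
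$$|\phi|\le C(|R|+n^{-1/2})^r .$$

Fix an advice value of probability $e^{-w}$. Its posterior has a density $f\le e^w$ with respect to the uniform measure. For real $\mu$, hypercontractivity gives
$$\mathbb Ee^{\mu nR}=\cosh^n(\mu)\sum_S(\tanh\mu)^{|S|}\hat f(S)^2\le e^{n\mu^2/2}\,\|f\|^2_{1+|\tanh\mu|}\le e^{n\mu^2/2+2w|\mu|}.$$
Hence $\Pr[\,n|R|\ge2w+y\,]\le2e^{-y^2/2n}$.

For a random advice value, $w\le n$ and $\Pr[w\ge h+y]\le e^{-y}$. It follows that
$$(\mathbb E|R|^j)^{1/j}\le C\big(h/n+\sqrt{j/n}\big)\qquad\text{for all }j\ge1 .$$
Using $\binom mt\le(em/t)^t$, the $t$-th term of Eq. (2) is at most
$$\Big[C'm(h/n)^r+C'\alpha(t/n)^{r/2-1}\Big]^t .$$
For small $c$ the bracket is at most $1/101$, which proves Eq. (2). ∎

At $m=n^{r/2}/\ln^rn$, Theorem 6 covers $\sqrt n$ bits of advice and degree $\ln^2n$. At the same density, Theorem 4 recovers $x$ exactly from polylogarithmically many qubits.

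**Remark (Measuring first).** The proof uses only the bound on the posterior density. The average of $|D_x^\ell\rangle\langle D_x^\ell|$ over $x$ is maximally mixed. Any outcome of a formula-independent measurement of this state therefore has posterior density at most $\binom n\ell$. So Theorem 6 applies to such an outcome, with $h=\ln\binom n\ell$.

### B. Read-once solvers with bounded memory

We now give a separation from all classical algorithms in a memory-bounded model. Let $k=2u+1\ge11$ be fixed, and set
$$Q(y)=2^{-k}(1+\rho\,y_1\cdots y_k),\qquad\rho=n^{-2k},\qquad m=n^{u+4}/\rho^2 .$$
This is a weakly planted MAX-$k$-SAT instance of polynomial length, in which clauses repeat many times.

An assignment $z$ violates a clause with probability $2^{-k}(1-\rho\,\mathbb E_a[x_az_a])$. For $z\ne x$ we have $\mathbb E_a[x_az_a]\le1-1/n$. By Hoeffding's inequality and a union bound, $x$ is the unique optimum with probability $1-o(1)$.

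A *read-once solver* sees each clause once and writes $n$ bits to a write-only tape. A classical solver may be randomized and non-uniform, and may compute without limit. Only the memory that it carries from one clause to the next is restricted.

**Theorem 7 (Unconditional single-shot separation).** *Consider the instances above, with $x$ uniform, and fix $0<\gamma\le1$.*

*(a) A polynomial-time read-once solver with $O(\log n)$ qubits and bits outputs $x$ with probability at least $n^{-(k-1)}$. With $O(\log n)$ qubits of advice about $x$, it succeeds with probability $1-O(1/n)$.*

*(b) Every classical read-once solver with at most $n^{(k-7)/2-\gamma}$ bits of memory outputs an assignment within distance $n/4$ of $\pm x$ with probability at most $\exp(-\Omega(n^{\gamma/(k+1)}))$. This remains true with $o(n^{\gamma/(k+1)})$ bits of advice that depend on $x$ and on the whole formula.*

*Proof of (a).* Choose $4u$ disjoint blocks of size $n_0=\lfloor(n-1)/4u\rfloor$ in $[n-1]$, and divide them into two families of $2u$ blocks. For a family $I_1,\dots,I_{2u}$, put
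$$A=I_1\times\dots\times I_u,\qquad A'=I_{u+1}\times\dots\times I_{2u},\qquad N=n_0^u .$$
Each family has a register with basis $A\sqcup A'$. Define
$$|V\rangle=N^{-1/2}\sum_{a\in A}x_a|a\rangle,\qquad|V'\rangle=N^{-1/2}\sum_{a'\in A'}x_{a'}|a'\rangle,\qquad X=|V\rangle\langle V'|+|V'\rangle\langle V| .$$
The state $|V\rangle$ is a product of one-excitation rotated states, one for each of its blocks. The advice consists of $|V\rangle$ for both families and the bit $x_n$.

Let $j$ be a variable outside a given family. If the current clause has variable tuple $(a,a',j)\in A\times A'\times\{j\}$ and parity $b$, put
$$G=b\,(|a\rangle\langle a'|+|a'\rangle\langle a|).$$
Otherwise put $G=0$. With $\nu=N/[n(n-1)\cdots(n-k+1)]=\Theta(n^{-u-1})$,
$$\mathbb EG=\rho\nu\,x_jX,\qquad\mathbb EG^2=\nu I .$$

We can write $e^{i\vartheta G}-I-i\vartheta G=G\,\psi(G)\,G$ with $\|\psi(G)\|\le\vartheta^2/2$. By Cauchy–Schwarz, the mean of this remainder has norm at most $\vartheta^2\nu/2$. Thus
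$$\|\mathbb Ee^{i\vartheta G}-e^{i\vartheta\,\mathbb EG}\|\le\vartheta^2\nu .$$

A *pulse* applies $e^{\pm i\vartheta G}$ for each of $B=\lfloor m/2n\rfloor$ consecutive clauses, where $\vartheta=\pi/(2B\rho\nu)$. By independence, its mean is within $B\vartheta^2\nu=O(n^{-2})$ of $e^{\pm i\pi x_jX/2}$.

For each $j<n$, select a family that avoids $j$. Controlled on a pointer in $|+\rangle$, apply a positive pulse for $j$ and then a negative pulse for $n$. For ideal pulses,
$$e^{-i\pi x_nX/2}\,e^{i\pi x_jX/2}|V\rangle=x_jx_n|V\rangle .$$
Measuring the pointer in the basis $|\pm\rangle$ therefore returns $x_jx_n$ and leaves the advice intact. The solver outputs $x_j$ and resets the pointer. At the end it outputs $x_n$.

For the analysis, defer all measurements. The pulses use disjoint sets of clauses, so the mean of the whole circuit is within $O(1/n)$ of the ideal unitary. The mean overlap with the ideal final state is then $1-O(1/n)$, and so is the success probability.

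Without advice, guess $x_n$ and start each register in a uniformly random basis state from $A$. This costs a factor of $2N^2\le n^{k-1}/2$. ∎

*Proof of (b).* Count the output tape as memory. The memory size is then $s=O(n^{(k-7)/2-\gamma})$. Put $h=\lfloor c\,n^{\gamma/(k+1)}\rfloor$ for a small constant $c$.

Cut the stream into $T=m/B_0$ blocks of $B_0=n^k$ clauses. Condition on the solver's coins, on all variable tuples, and on the first $k-1$ signs of every clause. These are independent of $x$. What remains are the parities $b_i$, which are independent given $x$ and have means $\rho x_{a_i}$.

In one block, each $k$-set of variables occurs at most $2\,k!$ times in expectation. By a Chernoff bound and a union bound, no $k$-set occurs more than $h$ times in any block, except with probability $me^{-h}$. Assume this from now on. Let $\mathbb P_0$ be the measure under which the parities are uniform and independent of $x$.

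*One block.* Fix the memory at the start of a block. Let $p(w)$ and $p_x(w)$ be the laws of the memory $w$ at its end, under $\mathbb P_0$ and under planting at $x$. Put $\mu_{w,i}=\mathbb E_0[b_i\mid w]$. Then
$$\frac{p_x(w)}{p(w)}=\mathbb E_0\Big[\prod_i(1+\rho b_ix_{a_i})\,\Big|\,w\Big]=1+f_w(x)+e_w(x),$$
where
$$f_w(x)=\rho\sum_i\mu_{w,i}x_{a_i},\qquad|e_w(x)|\le(\rho B_0)^2=\rho .$$

Pinsker's inequality and the independence of the $b_i$ give
$$\sum_wp(w)\sum_i\mu_{w,i}^2\le2\sum_iI(b_i;w)\le2I(b;w)\le2s .$$
Each monomial occurs at most $h$ times, so $\|f_w\|_2^2\le h\rho^2\sum_i\mu_{w,i}^2$.

Define $\chi(x)=\sum_wp(w)\,(p_x(w)/p(w)-1)^2$. We always have $\chi\le1$. Minkowski's inequality and hypercontractivity yield
$$\|\chi\|_h\le2\sum_wp(w)\|f_w\|_{2h}^2+2\rho^2\le C\rho^2s\,h^{k+1}.$$
By Markov's inequality, $\chi(x)\le\kappa:=e^3C\rho^2sh^{k+1}$ for all but a fraction $e^{-3h}$ of the assignments. Since $T\rho^2=n^{-(k-7)/2}$, a small $c$ ensures $T\kappa\le1$.

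*All blocks.* Let $\Lambda_t$ be the likelihood ratio, at $x$, of the memory states after the first $t$ blocks. It is a martingale under $\mathbb P_0$. Let $\tau$ be the first $t$ with $\Lambda_t>e^h$, or $T$ if there is none.

Under $\mathbb P_0$, the assignment $x$ is uniform given the memory states. Writing $\chi_t$ for the function $\chi$ of block $t$, we get
$$\mathbb E_0\Lambda_{t\wedge\tau}^2=\mathbb E_0\Lambda_{(t-1)\wedge\tau}^2+\mathbb E_0\big[\mathbf 1_{\tau\ge t}\,\Lambda_{t-1}^2\,\chi_t\big]\le(1+\kappa)\,\mathbb E_0\Lambda_{(t-1)\wedge\tau}^2+e^{2h}e^{-3h}.$$
Hence $\mathbb E_0\Lambda_\tau^2\le e(1+Te^{-h})=O(1)$. Under planting, the event $\Lambda_\tau>e^h$ therefore has probability at most $e^{-h}\,\mathbb E_0\Lambda_\tau^2=O(e^{-h})$.

Outside this event, $\Lambda_T\le e^h$. Under $\mathbb P_0$ the output is independent of $x$, so it is within distance $n/4$ of $\pm x$ with probability at most $2e^{-n/8}$. The total success probability is at most
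$$me^{-h}+O(e^{-h})+2e^{h-n/8}=e^{-\Omega(h)} .$$
Finally, $o(h)$ bits of arbitrary advice can be guessed at the cost of a factor $2^{o(h)}$. ∎

For any constant $a$, a sufficiently large $k$ lets the classical solver use $n^a$ bits. Given a sequence of independent instances, the quantum solver answers at least one correctly after polynomially many. By a union bound, the classical solver needs $\exp(n^{\Omega(1)})$ instances.

## V. Open questions, comments, and future work

**Total running time.** Repeating the algorithm of Corollary 5 until it succeeds takes time $\exp(\tilde O(n\alpha^{-2/(r-2)}))$. This does not beat the Kikuchi algorithms [7–10]. At constant density it is asymptotically slower than the algorithms described in Ref. [3]. The gain is that no single run needs more than polynomial time.

**Unrestricted classical runs.** Theorem 6 does not cover advice that depends on the formula, so it does not bound the success probability of every classical run. Theorem 7 does give such a bound, but needs a weak bias and read-once access.

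**Open problem.** *Can a classical polynomial-time algorithm match Corollary 5 for every fixed planting distribution?*

**Worst-case formulas.** Lemma 1 relies on many random parities that are correlated with the solution. An arbitrary formula need not supply them. We leave open whether a polynomial-time quantum algorithm can beat PPSZ on every $k$-CNF.

## VI. Conclusions

On planted formulas, one copy of a rotated state with a very small angle determines the solution efficiently, because the clauses protect it during readout. Guessing that state gives a single-shot success probability whose exponent improves on the known general classical method by an unbounded factor. Classical advice cannot replace the state for low-degree tests near the spectral threshold. For weakly planted MAX-SAT read once under a polynomial memory bound, the single-shot advantage is exponential and unconditional.
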